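# Dynamic Estimation of Non-Parametric Choice Models at the Sampling Rate for General Convex Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider fitting a distribution over rankings to evolving choice data by minimizing a convex distance, with one ranking subproblem solved per period. Ho-Nguyen and Kılınç-Karzan bound the optimization error after $T$ periods by $O(1/\sqrt T)$, with a constant determined by Lipschitz bounds on the distance. We give an algorithm whose error is instead controlled by second differences of the distance, taken over perturbations as large as the sampling noise of $T$ customers. The distance need not be smooth or separable, and the model may be misspecified. For assortments of size at most $k$, we obtain the rate $(k/T)^{s/2}$ on a family of divergences running from the $\ell_1$-norm ($s=1$) to a chi-square distance ($s=2$), and we prove a matching lower bound for every $s$. For maximum likelihood, which the earlier theorem does not cover, the rate is $k\log T/T$, optimal up to the logarithm. These rates do not depend on the number of products, the number of assortments, or the smallest choice probability.

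## 1 Introduction

A firm deciding which products to offer must predict how its customers substitute among them. Distributions over preference rankings are attractive for this purpose because they include all random utility models. They are costly to fit, since finding each useful ranking requires solving an NP-hard problem. The number of rankings generated thus measures both the cost of estimation and the size of the fitted model. In this paper, we study how much accuracy $T$ rankings can provide.

### Non-Parametric Choice Models

There are $n$ products and $m$ assortments $\mathcal A_1,\dots,\mathcal A_m$. Each assortment has at most $k$ items, including the no-buy option. A customer draws a ranking from a distribution $\lambda$ and selects the best-ranked item on offer. The firm seeks a $\lambda$ whose choice probabilities are close to the observed ones in a chosen distance.

If the best $\lambda$ were known, sampling $T$ rankings from it would reproduce a choice probability $x$ to within about $\sqrt{x/T}+1/T$. This noise is small where $x$ is small, which is where statistical distances are most sensitive. It also has mean zero, so it affects the expected distance only through second differences. Our goal is to obtain both advantages without knowing $\lambda$.

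### Literature

Farias et al. [6] require consistency with the data, van Ryzin and Vulcano [20] maximize the likelihood, and Bertsimas and Mišić [1] minimize the $\ell_1$-norm. Ho-Nguyen and Kılınç-Karzan [7], the work closest to ours, treat general distances and changing data through Mirror Descent. Their revision [8] adds a dynamic Frank–Wolfe method.

The standard conditional gradient bounds use a global curvature constant [10] or Hölder continuity of the gradient in a fixed norm [17]. Bounds for mixture likelihoods depend on density ratios [13], the smallest fitted probability [9], or the smallest data weight [22]. Approximate Carathéodory theorems [4, 15, 18] and sparse approximations of random utility models [3] concern norms and a target inside the polytope. Cutting plane methods [12] converge faster than all of these once $T$ is well above the number of item-assortment pairs. Our interest is in bounds that remain useful far below that threshold.

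### Our Contributions

1. We replace the first-order term in the main theorem of [7] by a second-order modulus of the distance at the scale of sampling noise (Theorem 4.5). The method uses new data in every period and needs no time horizon.
2. We show that, for every Lipschitz convex distance, the Lipschitz constant and the dimension affect this scale only through a logarithm (Corollary 5.1). We also treat distances that are singular on the boundary (Theorem 4.6).
3. We derive rates between $\sqrt{k/T}$ and $k/T$ that hold uniformly over the data, and show that no model with $T$ rankings can improve on them (Corollary 5.2 and Theorem 5.5).

### Outline

Section 2 fixes notation, and Section 3 reviews the existing guarantees. Section 4 presents our algorithm and main theorem. Section 5 gives rates for specific distances and the lower bound. Section 6 concludes. All proofs are in Appendix A.

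## 2 Notation and Preliminaries

### 2.1 Notation

We index the $N$ pairs $(i,j)$ with $i\in\mathcal A_j$ by a single letter $c$. For a ranking $\sigma$, the vector $a(\sigma)\in\{0,1\}^N$ marks the best-ranked item of each assortment. The convex hull $X$ of these vectors is the set of attainable choice probabilities. The *ranking subproblem* is to minimize a linear function over $X$. The uniform distribution over rankings gives a point $u\in X$ with all $u_c\ge 1/k$.

We fix positive assortment weights $w_j$ summing to one, put $w_{(i,j)}=w_j$, and write $\|v\|_w=\sum_c w_c|v_c|$. Then $\sum_c w_c\le k$, and $\sum_c w_cx_c=1$ on $X$. The second difference of a function $F$ is
$$J_F(x,v):=F(x+v)+F(x-v)-2F(x).$$
The letter $C$ denotes absolute constants.

### 2.2 Data and Distances

A data vector specifies a probability distribution on each assortment, and need not lie in $X$. In period $t$ we observe a data vector $p^t$ that approximates an unknown $p$. The distance $D(\cdot,p)$ is convex, and our benchmark is
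$$\mathrm{SV}(p):=\min_{x\in X}D(x,p).$$
For distances that are real-valued on $\mathbb R^N$, we measure the data error by
$$\varepsilon_t:=\sup_{z\in\mathbb R^N}|D(z,p^t)-D(z,p)|. \tag{1}$$
When $D(x,p)=\|x-p\|$, this equals $\|p^t-p\|$.

## 3 Existing Guarantees for Non-Parametric Choice Estimation

Theorem 4.3 of [7] assumes that the subgradients of $D$ lie in a bounded set with a proximal setup of width $\Omega$, and that the dual supergradients have norm at most $G$. After bounding its two data terms by (1), it gives a model $x^T$ with
$$D(x^T,p)-\mathrm{SV}(p)\le\sqrt{\frac{2\Omega G^2}{T}}+\frac2T\sum_{t=1}^T\varepsilon_t. \tag{2}$$

The first term has order $T^{-1/2}$ however smooth $D$ is. The Frank–Wolfe method has rate $1/T$, but its curvature constant is poorly behaved for statistical distances. For the chi-square distance $\sum_c w_c(x_c-p_c)^2/(x_c+p_c)$, the constant is unbounded as any $p_c$ tends to zero. For maximum likelihood it is infinite [8, Proposition 3.1], and (2) does not apply either. The analysis of Zhao and Freund [22] does cover the likelihood with fixed data. Its rate is $O(1/(q_{\min}T))$, where $q_{\min}$ is the least positive $w_cp_c$, so its constant is at least the number of observed pairs.

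## 4 Dynamic Learning at the Sampling Rate

### 4.1 A Second-Order Modulus

Fix positive numbers $\pi_c$ summing to one. For $s\ge0$ and $\delta>0$, define
$$h(s,v):=\frac{v^2}{s+|v|},\qquad \mathcal E_\delta(x,v):=\sum_c\pi_c\exp\Big(\frac{h(x_c,v_c)}{\delta}\Big)\ge1,$$
with $h(0,0)=0$. If $v$ is the sampling error of $T$ independent rankings, Bernstein's inequality shows that $\mathcal E_{C/T}(x,v)$ has bounded expectation.

**Definition 4.1.** A positive nondecreasing function $\omega$ is a *modulus* for $F=D(\cdot,p)$ if, for all $\delta>0$, $x\in X$ and $v\in\mathbb R^N$,
$$J_F(x,v)\le F(x)-\mathrm{SV}(p)+\omega(\delta)\,\mathcal E_\delta(x,v). \tag{3}$$

Thus $\omega(\delta)$ bounds second differences over steps $|v_c|\approx\sqrt{\delta x_c}+\delta$. Longer steps are discounted exponentially, and suboptimal points receive extra slack. Steps proportional to $\sqrt x$ also underlie the Ditzian–Totik modulus of approximation theory [5].

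### 4.2 A Primal-Dual Round

Following [7], we use the concave dual function
$$f(y):=\inf_{a\in X,\;b\in\mathbb R^N}\{F(b)+\langle y,a-b\rangle\}\le\min_XF.$$
We generate dual points from a potential. Let $r(s,q):=\sqrt{s^2+q^2}-s$, and for $S\ge0$ define
$$\phi(S,Q):=e^{r(1+S,\,Q)}-\log(1+S),\qquad \Phi(S,Q):=\sum_c\pi_c\,\phi(S_c,Q_c).$$
The function $\phi$ is smooth, jointly convex and decreasing in $S$. Throughout, $\theta:=1/20$.

**Lemma 4.2.** *For all $S\ge0$ and $Q\in\mathbb R$,*
$$\phi(S+\theta,Q+\theta)\le\phi(S,Q)+\theta\,\partial_Q\phi(S,Q)+\tfrac\theta2\,\partial_S\phi(S,Q).$$

> **Algorithm 1: One round**
>
> **Input:** length $L$, center $g\in\mathbb R^N$, scale $\eta>0$, and functions $F^1,\dots,F^L$ revealed in order.
>
> Set $\kappa=\frac34\eta(L+1)$ and $S^0=Q^0=0$. For $t=1,\dots,L$:
>
> 1. Set $\tilde S=(1-\frac1t)S^{t-1}$.
> 2. Let $b^t$ minimize $F^t(b)-\langle g,b\rangle+\kappa\,\Phi\big(\tilde S,(1-\frac1t)Q^{t-1}-\theta b\big)$ over $\mathbb R^N$.
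> 3. Set $\tilde Q=(1-\frac1t)Q^{t-1}-\theta b^t$ and $y^t=g+\kappa\theta\,\nabla_Q\Phi(\tilde S,\tilde Q)$.
> 4. Let $a^t=a(\sigma^t)$ solve the ranking subproblem with cost vector $y^t+\frac{\kappa\theta}2\nabla_S\Phi(\tilde S,\tilde Q)$.
> 5. Set $S^t=\tilde S+\theta a^t$ and $Q^t=\tilde Q+\theta a^t$.
>
> **Output:** the averages $x,z,y$ of $a^t,b^t,y^t$, with weights proportional to $t$.

Step 2 is a convex problem that involves no rankings. It has a solution because $\Phi$ grows exponentially in $Q$. For a separable distance, it splits into $N$ scalar problems.

**Proposition 4.3.** *Let $F,F^1,\dots,F^L$ be closed proper convex functions with $F-\varepsilon_t\le F^t\le F+\varepsilon_t$. Let $\bar\varepsilon$ be the average of the $\varepsilon_t$ with weights proportional to $t$. Then*
$$F(z)+\langle g,x-z\rangle+\frac\eta e\,\mathcal E_{80/(L+1)}(x,x-z)\le f(y)+6\eta+\frac83\bar\varepsilon. \tag{4}$$

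Algorithm 1 has the form of a drift-plus-penalty method [16], and the exponential part of $\phi$ is modeled on the NormalHedge potentials [2, 14]. Adapting such a potential to unknown coordinate frequencies normally lets it grow logarithmically in time [14]. We avoid this growth by including the barrier $-\log(1+S)$ in the subproblem costs, and by comparing each step with the final output of the round.

**Example 4.4.** The consistency requirement of [6] corresponds to the function $F$ that is zero on a closed convex set meeting $X$ and infinite elsewhere. With $F^t=F$ and $g=0$, Proposition 4.3 gives a model $x$ with at most $L$ rankings and a point $z$ of the set such that $\mathcal E_{80/(L+1)}(x,x-z)\le6e$. This holds whatever the shape of the set. ∎

### 4.3 Recentering and the Main Guarantee

Passing from $z$ to $x$ in (4) costs $F(x)-F(z)-\langle g,x-z\rangle$. This cost is of second order when $g$ is a good dual solution. We therefore use the dual output of each round as the next center, as in the method of multipliers [19] and its conditional gradient versions [21].

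> **Algorithm 2: Dynamic estimation**
>
> Round $\ell\ge0$ consists of periods $2^\ell,\dots,2^{\ell+1}-1$. Set $\delta_\ell=2880\cdot2^{-\ell}$ and $\omega_\ell=\omega(\delta_\ell)$.
>
> - In round $0$, pick any vertex $z^{(0)}$ of $X$ and a subgradient $y^{(0)}$ of $D(\cdot,p^1)$ at $z^{(0)}$. Let $x^{(0)}$ solve the ranking subproblem with cost vector $y^{(0)}$.
> - In round $\ell\ge1$, run Algorithm 1 with $L=2^\ell$, $g=y^{(\ell-1)}$ and $\eta=\omega_\ell/2$ on the functions $D(\cdot,p^t)$ of that round. Call its output $x^{(\ell)},z^{(\ell)},y^{(\ell)}$.
>
> **Output after period $T$:** $x^T=x^{(R)}$, where $R$ is the last completed round.

**Theorem 4.5.** *Let $D$ be real-valued and convex in its first argument on $\mathbb R^N$, and let $\omega$ be a modulus for $D(\cdot,p)$. Algorithm 2 solves one ranking subproblem per period. For every $T\ge1$, the model $x^T$ uses at most $T$ rankings and satisfies*
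$$D(x^T,p)-\mathrm{SV}(p)\le\frac{192}{T^2}\sum_{t=1}^Tt\,\Big[\omega\Big(\frac{5760}t\Big)+\varepsilon_t\Big]. \tag{5}$$

The data term in (5) is at most a constant multiple of the one in (2), and it discounts early errors. We have not optimized the constants.

For some norms, such as the Euclidean norm, the optimization term in (2) can be smaller than ours. One can obtain the better of the two bounds with two subproblems per period. To do so, run both methods and keep the model with the smaller value of $\sum_{t\le T}D(\cdot,p^t)$. This selection adds at most $\frac2T\sum_t\varepsilon_t$ to the error.

Distances that are singular on the boundary of $X$ can be approached from below.

**Theorem 4.6.** *Let $\mathrm{SV}(p)$ be finite, and let $D^{(0)},D^{(1)},\dots$ be real-valued and convex in their first argument on $\mathbb R^N$. Suppose that the functions $F_\ell=D^{(\ell)}(\cdot,p)$ are nondecreasing in $\ell$, are at most $D(\cdot,p)$ on $X$, and satisfy (3) at $\delta=\delta_\ell$ with a number $\omega_\ell>0$ in place of $\omega(\delta)$. Run round $\ell$ of Algorithm 2 with $D^{(\ell)}$ and $\omega_\ell$, and define $\varepsilon_t$ in that round using $D^{(\ell)}$. Then, for every $R\ge0$,*
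$$F_R(x^{(R)})-\mathrm{SV}(p)\le4^{-R}\Big(8\sum_{\ell=0}^R4^\ell\omega_\ell+12\sum_{t<2^{R+1}}t\,\varepsilon_t\Big).$$

## 5 Rates for Specific Distances

### 5.1 Lipschitz Distances

Our first consequence applies to every distance with bounded subgradients.

**Corollary 5.1.** *Let $F=D(\cdot,p)$ be $\Lambda$-Lipschitz in the $\ell_\infty$-norm, with $\Lambda>0$, and let $\pi$ be uniform. For every $\rho>0$, Theorem 4.5 applies with*
$$\omega(\delta)=\max\Big\{J_F(x,v):x\in X,\ |v_c|\le\sqrt{\rho\delta x_c}+\rho\delta\ \ \forall c\Big\}+2\Lambda N(\sqrt\delta+\delta)e^{-\rho/2}.$$
*For $\rho=2\log(2+\Lambda NT^2)$, the last term contributes at most $C/T^2$ to (5).*

### 5.2 From the $\ell_1$-Norm to Chi-Square

For $s\in[1,2]$, the Puri–Vincze divergence is
$$D_s(x,p):=\sum_cw_c\,d_s(x_c,p_c),\qquad d_s(x,p):=\frac{|x-p|^s}{(x+p)^{s-1}}.$$
We put $d_s(0,0)=0$, and $d_s(x,p)=p+(2s-1)|x|$ for $x<0$. Thus $D_1$ is the weighted $\ell_1$-distance, and $D_2$ is the chi-square distance of Section 3.

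**Corollary 5.2.** *Let $\pi_c$ be proportional to $w_c$, and let $s\in[1,2]$. Suppose that $F=D(\cdot,p)$, separable or not, satisfies*
$$J_F(x,v)\le\Lambda(H^{s/2}+H),\qquad H:=\sum_cw_c\,h(x_c,v_c),$$
*for all $x\in X$ and all $v$. Then $\omega(\delta)=\Lambda((k\delta)^{s/2}+k\delta)$ is a modulus. The hypothesis holds for $D_s$ with $\Lambda=32$ and every $p$. Hence, for $T\ge k$,*
$$D_s(x^T,p)-\mathrm{SV}(p)\le C\Big(\frac kT\Big)^{s/2}+\frac C{T^2}\sum_{t=1}^Tt\,\|p^t-p\|_w.$$

For $s=1$ this has the same order in $T$ as (2). For every $s>1$ it improves the exponent, with a constant that is uniform in $p$.

The next distance is neither separable nor smooth.

**Corollary 5.3.** *Let $D(x,p)=\max_j\sum_{i\in\mathcal A_j}d_2(x_{ij},p_{ij})$, and suppose that $\mathrm{SV}(p)\le\nu$ for a known $\nu$. Put $k'=k(1+\log m)$. With $\pi_{ij}=1/(m|\mathcal A_j|)$, the function $\omega(\delta)=6\sqrt{\nu k'\delta}+79k'\delta$ is a modulus. The optimization term in (5) is then at most $C(\sqrt{\nu k'/T}+k'/T)$.*

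### 5.3 Maximum Likelihood

Let $D(x,p)=-\sum_cw_cp_c\log x_c$. It differs from $\sum_jw_j\mathrm{KL}(p_j,x_j)$ by a term that does not involve $x$. As in [11], we move the estimate slightly toward $u$.

**Corollary 5.4.** *For this distance, there is a method that solves one ranking subproblem per period and returns, after any period $T$, a mixture $\hat x^T$ of $u$ and at most $T$ rankings with*
$$D(\hat x^T,p)-\mathrm{SV}(p)\le C\log(2T)\Big(\frac kT+\frac1{T^2}\sum_{t=1}^Tt\,\|p^t-p\|_w\Big).$$

### 5.4 A Matching Lower Bound

**Theorem 5.5.** *Let $T\ge k\ge3$. There are assortments of size $k$, with equal weights, and a point $p\in X$ with the following property. Every mixture $x$ of $u$ and at most $T$ rankings satisfies*
$$D_s(x,p)\ge2\Big(\frac1{1600}\sqrt{\frac kT}\Big)^s\quad\text{for all }s\in[1,2],\qquad \sum_jw_j\mathrm{KL}(p_j,x_j)\ge\frac{k}{2\cdot800^2\,T}.$$

As a function of $k$ and $T$, the optimization term in Corollary 5.2 is therefore optimal up to an absolute constant. The one in Corollary 5.4 is optimal up to its logarithm. These statements hold even against methods with exact data and unlimited computation.

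## 6 Conclusion and Future Directions

We have shown that $T$ ranking subproblems suffice to minimize a convex distance up to its second differences at the scale of sampling noise. This yields optimal rates from $\sqrt{k/T}$ to $k/T$, and it extends the dynamic framework of [7] to maximum likelihood. The proofs in Section 4 use only that $X$ has 0-1 vertices.

Two limitations suggest further work. The algorithm needs a modulus as input, much as Mirror Descent needs $\Omega$ and $G$. The data term is also still of first order, although a quadratic dependence on $p^t-p$ may be possible for smooth distances.

## A Proofs

For $s\in[0,1]$ and $h=h(s,v)$, the identity $v^2=hs+h|v|$ gives
$$|v|\le\sqrt{sh}+h\le(\sqrt\delta+\delta)\,e^{h/(2\delta)}. \tag{6}$$
We also use $h(s,\alpha v)\le\alpha^2h(s,v)$ for $|\alpha|\ge1$.

**Proof of Lemma 4.2.** Put $s=1+S$, $R=\sqrt{s^2+Q^2}$ and $\rho=R-s$, so that $R\ge s\ge1$. Then
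$$\partial_Q\phi=\frac{Qe^\rho}R,\qquad -\partial_S\phi=\frac{\rho e^\rho}R+\frac1s.$$
Let $d=(Q-\rho)/R\le1$. Since $Q^2+\rho^2=2\rho R$, we have $d^2\le4\rho/R$. By concavity of the square root,
$$r(s+\theta,Q+\theta)-\rho\le\xi:=\theta d+\theta^2/R\le1.$$
Using $e^\xi\le1+\xi+\xi^2$, then $\xi^2\le8\theta^2\rho/R+2\theta^4/R$, and finally $e^\rho\le1+\rho e^\rho$, we get
$$e^{r(s+\theta,Q+\theta)}-e^\rho(1+\theta d)\le\theta^2\,\frac{(8\rho+2)e^\rho}R\le\theta^2\Big(\frac{10\rho e^\rho}R+\frac2s\Big).$$
Also $-\log(s+\theta)\le-\log s-\theta/s+\theta^2/s$. Adding these bounds gives
$$\phi(S+\theta,Q+\theta)\le\phi+\theta\,\partial_Q\phi+\theta\,\partial_S\phi-10\theta^2\partial_S\phi.$$
The claim follows because $10\theta^2=\theta/2$. □

**Proof of Proposition 4.3.** Write $W=L(L+1)/2$, $P=F(z)+\langle g,x-z\rangle$ and $(S,Q)=(S^L,Q^L)$. The updates give
$$S=\tfrac{\theta(L+1)}2\,x,\qquad Q=\tfrac{\theta(L+1)}2\,(x-z). \tag{7}$$
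Let $\mathcal L_t\le\Phi$ be the affine function tangent to $\Phi$ at the point $(\tilde S,\tilde Q)$ of iteration $t$. Define
$$\begin{aligned}G_t(a,b)&:=t\big[F^t(b)+\langle g,a-b\rangle\big]+\kappa\,\mathcal L_t\big(\tfrac{t\theta}2a,\;t\theta(a-b)\big)\\&=\kappa\,\mathcal L_t(0,0)+t\big[F^t(b)+\langle y^t,a-b\rangle+\tfrac{\kappa\theta}2\langle\nabla_S\Phi(\tilde S,\tilde Q),a\rangle\big].\end{aligned}$$
The optimality condition of Step 2 is $y^t\in\partial F^t(b^t)$. Together with Step 4, this shows that $(a^t,b^t)$ minimizes $G_t$ over $X\times\mathbb R^N$. Let $m_t$ be the minimum value. We bound $\sum_tm_t$ from both sides.

*Lower bound.* Since $a^t$ is a 0-1 vector, Lemma 4.2 gives
$$\Phi(S^t,Q^t)\le\mathcal L_t\big(\tilde S+\tfrac\theta2a^t,\;\tilde Q+\theta a^t\big).$$
The argument on the right equals $(1-\frac1t)(S^{t-1},Q^{t-1})+\frac1t\big(\frac{t\theta}2a^t,\,t\theta(a^t-b^t)\big)$. Hence
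$$t\,\Phi(S^t,Q^t)\le(t-1)\,\Phi(S^{t-1},Q^{t-1})+\mathcal L_t\big(\tfrac{t\theta}2a^t,\;t\theta(a^t-b^t)\big).$$
Summing over $t$ and applying Jensen's inequality to $F$, we obtain
$$\sum_tm_t\ge W(P-\bar\varepsilon)+\kappa L\,\Phi(S,Q). \tag{8}$$

*Upper bound.* Since $\nabla_S\Phi\le0$ and $X\subseteq\mathbb R^N_+$, the second expression for $G_t$ gives
$$m_t\le t\big(f(y^t)+\varepsilon_t\big)+\kappa\,\mathcal L_t(0,0).$$
Put $\gamma_t=t/(L+1)$. Evaluating the first expression at $(x,z)$ and using (7) gives
$$m_t\le t(P+\varepsilon_t)+\kappa\,\mathcal L_t(\gamma_tS,\,2\gamma_tQ).$$
We average these two bounds with weights $3/4$ and $1/4$, and use $\mathcal L_t\le\Phi$:
$$m_t\le\tfrac34t\,f(y^t)+\tfrac14t\,P+t\,\varepsilon_t+\kappa\,\Phi(\gamma_tS/4,\,\gamma_tQ/2). \tag{9}$$

Write $\Phi(S,Q)=\Psi+B$, where $\Psi=\sum_c\pi_ce^{r(1+S_c,Q_c)}$ and $B=-\sum_c\pi_c\log(1+S_c)$. The function $r(s,q)=q^2/(\sqrt{s^2+q^2}+s)$ is positively homogeneous and nonincreasing in $s$, and it satisfies $r(s/2,q)\le2r(s,q)$. So, for $\gamma\in(0,1]$,
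$$r\big(1+\tfrac{\gamma S_c}4,\tfrac{\gamma Q_c}2\big)\le\tfrac\gamma2\,r\big(\tfrac{1+S_c}2,Q_c\big)\le\gamma\,r(1+S_c,Q_c).$$
Convexity of the exponential and $1+\gamma S_c/4\ge\frac\gamma4(1+S_c)$ then give
$$\Phi(\gamma S/4,\gamma Q/2)\le1-\gamma+\gamma\Psi+B+\log(4/\gamma).$$
We have $\sum_t\gamma_t=L/2$ and $\prod_t\gamma_t^{-1}=\prod_{i=1}^L(1+1/i)^i\le e^L$. Summing (9), and using concavity of $f$ and $\frac32+\log4<3$, we find
$$\sum_tm_t\le\tfrac34Wf(y)+\tfrac14WP+W\bar\varepsilon+\kappa L\big(\tfrac12\Psi+B+3\big). \tag{10}$$

*Conclusion.* The term $B$ cancels between (8) and (10). Since $\kappa L=\frac32\eta W$, dividing by $\frac34W$ leaves
$$P+\eta\Psi\le f(y)+6\eta+\tfrac83\bar\varepsilon.$$
Finally, by (7),
$$r(1+S_c,Q_c)\ge r(S_c,Q_c)-1\ge\tfrac12h(S_c,Q_c)-1=\tfrac{L+1}{80}\,h(x_c,x_c-z_c)-1.$$
Thus $\Psi\ge e^{-1}\mathcal E_{80/(L+1)}(x,x-z)$, which proves (4). □

**Proof of Theorem 4.6.** We may assume that the $\varepsilon_t$ are finite. Let $f_\ell$ be the dual function of $F_\ell$, and write $\mathrm{SV}=\mathrm{SV}(p)$. The hypotheses give $f_{\ell-1}\le f_\ell\le\mathrm{SV}$.

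Fix a round $\ell$, with center $g$, output $x,z,y$ and average data error $\bar\varepsilon_\ell$. For $\ell\ge1$, inequality (4) holds with $L=2^\ell$ and $\eta=\omega_\ell/2$. It also holds for $\ell=0$, with $g=y^{(0)}$. Indeed, the definition of round $0$ gives $F_0(z)+\langle g,x-z\rangle\le f_0(g)+2\varepsilon_1$, and $\mathcal E_{40}(x,x-z)\le e$.

Put $v=6(z-x)$ and $\mathcal E=\mathcal E_{\delta_\ell}(x,v)$. Since $2880=36\cdot80$, we have $\mathcal E\le\mathcal E_{80/(L+1)}(x,x-z)$. Consider the convex function
$$\varphi(\alpha):=F_\ell\big(x+\alpha(z-x)\big)+\alpha\langle g,x-z\rangle.$$
By the definition of $f_\ell$, we have $\varphi\ge f_\ell(g)$ on all of $\mathbb R$. Multiplying (4) by $6$ gives
$$6\varphi(1)+\omega_\ell\mathcal E\le6f_\ell(y)+18\omega_\ell+16\bar\varepsilon_\ell. \tag{11}$$
Convexity of $\varphi$ and (3) give
$$\begin{aligned}6\big(\varphi(0)-\varphi(1)\big)&\le\varphi(-6)-\varphi(0)=J_{F_\ell}(x,v)+\varphi(0)-\varphi(6)\\&\le2\big(F_\ell(x)-\mathrm{SV}\big)+\mathrm{SV}-f_\ell(g)+\omega_\ell\mathcal E.\end{aligned} \tag{12}$$

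Define $U_\ell:=F_\ell(x)-f_\ell(y)+\omega_\ell$. Adding (11) and (12), and using $f_\ell(y)\le\mathrm{SV}$, we obtain
$$4U_\ell\le\mathrm{SV}-f_\ell(g)+22\omega_\ell+16\bar\varepsilon_\ell.$$
Inequality (3) with the zero perturbation gives $\mathrm{SV}\le F_\ell(x)+\omega_\ell$, so $\mathrm{SV}-f_\ell(y^{(\ell)})\le U_\ell$. Therefore
$$3U_0\le22\omega_0+16\bar\varepsilon_0,\qquad 4U_\ell\le U_{\ell-1}+22\omega_\ell+16\bar\varepsilon_\ell\quad(\ell\ge1).$$
It follows that $U_R\le\sum_{\ell\le R}4^{\ell-R}(8\omega_\ell+6\bar\varepsilon_\ell)$.

Each weight in $\bar\varepsilon_\ell$ is at most $2^{1-\ell}$, and each period $t$ of round $\ell$ satisfies $t\ge2^\ell$. Hence $4^\ell\bar\varepsilon_\ell\le2\sum t\,\varepsilon_t$, with the sum taken over that round. Since $F_R(x^{(R)})-\mathrm{SV}\le U_R$, the theorem follows. □

**Proof of Theorem 4.5.** Apply Theorem 4.6 with $D^{(\ell)}=D$. The last completed round satisfies $T/4\le2^R\le T$. Thus $x^T$ uses at most $T$ rankings, and $4^{-R}\le16/T^2$. For $t$ in round $\ell$ we have $\delta_\ell\le5760/t$. Therefore $4^\ell\omega_\ell\le\sum t\,\omega(5760/t)$, again summed over that round. This gives (5). □

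**Proof of Corollary 5.1.** Let $H=\max_ch(x_c,v_c)$. If $H\le\rho\delta$, then (6) places $v$ in the set over which the maximum is taken, and $\mathcal E_\delta\ge1$. Otherwise, (6) and $\mathcal E_\delta\ge e^{H/\delta}/N$ give
$$J_F(x,v)\le2\Lambda\|v\|_\infty\le2\Lambda(\sqrt\delta+\delta)e^{H/(2\delta)}\le2\Lambda N(\sqrt\delta+\delta)e^{-\rho/2}\,\mathcal E_\delta(x,v).$$
The last claim follows from $\Lambda Ne^{-\rho/2}\le T^{-2}$. □

**Proof of Corollary 5.2.** Jensen's inequality gives $\mathcal E_\delta\ge e^{H/(k\delta)}$. Since $\xi^\alpha\le e^\xi$ for $\xi\ge0$ and $0<\alpha\le1$, the stated $\omega$ is a modulus.

Now consider $d_s$ with scalar arguments and $p>0$. The case $p=0$ follows by continuity. Put $\zeta(x)=(x-p)/(x+p)$ for $x\ge0$, and $\zeta(x)=-1$ for $x<0$. The derivative of $d_s(\cdot,p)$, or a subgradient when $s=1$, is $\chi(\zeta(x))$, where
$$\chi(\zeta)=s\,\mathrm{sign}(\zeta)|\zeta|^{s-1}-(s-1)|\zeta|^s.$$
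On $[-1,1]$, the function $\chi$ is nondecreasing and bounded by $3$ in absolute value, and $|\chi(\zeta)-\chi(\zeta')|\le8|\zeta-\zeta'|^{s-1}$. In particular, $d_s(\cdot,p)$ is convex.

For $0\le a<b$ we have
$$\zeta(b)-\zeta(a)=\frac{2p(b-a)}{(a+p)(b+p)}\le\frac{2(b-a)}b.$$
So $\zeta(x+|v|)-\zeta(x-|v|)\le4|v|/(x+|v|)$ for $x\ge0$. A second difference of a convex function is at most $|v|$ times the increase of its derivative. With $h=h(x,v)$, this and (6) give
$$J_{d_s(\cdot,p)}(x,v)\le32\,|v|^{2-s}h^{s-1}\le32\big(x^{1-s/2}h^{s/2}+h\big). \tag{13}$$
We sum with weights $w_c$. Hölder's inequality and $\sum_cw_cx_c=1$ give $J_F\le32(H^{s/2}+H)$.

Finally, $d_s$ is $3$-Lipschitz in $p$. This follows by symmetry for $x\ge0$, and directly for $x<0$. Hence $\varepsilon_t\le3\|p^t-p\|_w$, and Theorem 4.5 completes the proof. □

**Proof of Corollary 5.3.** Let $F_j$ be the $j$th sum in the definition of $F=D(\cdot,p)$. Put $H_j=\sum_ih(x_{ij},v_{ij})$ and $H=\max_jH_j$.

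For $s=2$ we have $|\chi(\zeta)|\le3|\zeta|$ and $x\zeta^2\le d_2(x,p)$. At $x=p=0$ we use the subgradient $0$. By (6) and the Cauchy–Schwarz inequality,
$$|\langle\nabla F_j(x),v\rangle|\le3\sqrt{F_j(x)H_j}+3H_j.$$
The first bound in (13) gives $J_{F_j}(x,v)\le32H_j$. By convexity,
$$F_j(x\pm v)\le F_j(x)+|\langle\nabla F_j(x),v\rangle|+J_{F_j}(x,v).$$
Taking maxima over $j$, we obtain
$$J_F(x,v)\le6\sqrt{F(x)H}+70H\le F(x)-\mathrm{SV}(p)+6\sqrt{\nu H}+79H.$$
Jensen's inequality within each assortment gives $H\le k\delta\log(m\mathcal E_\delta)\le k'\delta\,\mathcal E_\delta$. This proves (3). □

**Proof of Corollary 5.4.** Take $\pi_c$ proportional to $w_c$. For $\tau>0$, define
$$D^\tau(z,p):=\sum_cw_c\Big[-p_c\log\mathrm{median}\{\tau,\;z_c+2\tau,\;2+3\tau\}+\max\{0,\,-z_c/\tau-1\}\Big].$$
Each bracket is convex, nonincreasing and $(1/\tau)$-Lipschitz in $z_c$. It is also nonincreasing in $\tau$. For $x\in X$ we have $D^\tau(x,p)=-\sum_cw_cp_c\log(x_c+2\tau)\le D(x,p)$. Since $u_c\ge1/k$,
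$$\mathrm{SV}(p)\le D\Big(\frac{x+2k\tau u}{1+2k\tau},\,p\Big)\le D^\tau(x,p)+2k\tau. \tag{14}$$

Let $\tau_\ell=12(\ell+1)\delta_\ell$, which is nonincreasing in $\ell$, and set $D^{(\ell)}=D^{\tau_\ell}$. We verify (3) with $\omega_\ell=5k\tau_\ell$. Drop the index $\ell$ from $\tau$ and $\delta$, and write $h_c=h(x_c,v_c)$.

Suppose first that $h_c\le\tau/3$. Then $|v_c|\le(x_c+2\tau)/2$, since otherwise $h_c>|v_c|/3>\tau/3$. Both points $x_c\pm v_c$ therefore lie in the logarithmic part of the bracket. Its second difference is
$$-p_c\log\Big(1-\frac{v_c^2}{(x_c+2\tau)^2}\Big)\le\frac{4p_cv_c^2}{3(x_c+2\tau)^2}\le\frac{2p_ch_c}{x_c+2\tau}\le p_c\log\frac{x_c+4\tau}{x_c+2\tau}.$$
By (14) applied with $2\tau$, these coordinates contribute at most
$$D^\tau(x,p)-D^{2\tau}(x,p)\le D^\tau(x,p)-\mathrm{SV}(p)+4k\tau.$$

Suppose next that $h_c>\tau/3$. By (6), the second difference is at most
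$$\frac{|v_c|}\tau\le\frac{\sqrt\delta+\delta}\tau\,e^{-\tau/(6\delta)}e^{h_c/\delta}\le2^\ell\,4^{-\ell}e^{h_c/\delta}\le\tau e^{h_c/\delta}.$$
These coordinates contribute at most $k\tau\,\mathcal E_\delta(x,v)$. This proves (3).

The logarithms in $D^{(\ell)}$ are at most $C(\ell+1)$ in absolute value, so $\varepsilon_t\le C\log(2t)\|p^t-p\|_w$. We return $\hat x^T=(x^{(R)}+2k\tau_Ru)/(1+2k\tau_R)$. The bound follows from Theorem 4.6, inequality (14) and $T/4\le2^R\le T$. □

**Proof of Theorem 5.5.** Put $K=k-2$, $E=\lfloor2T/K\rfloor+1$ and $d=24E+1$. Then $d$ is odd and $d\le169T/k$. Take $K$ core items, including the no-buy option, together with $d$ row items and $d$ column items. Assortment $(\alpha,\beta)$ consists of the core items, row item $\alpha$ and column item $\beta$. By a *rectangle* we mean the $d\times d$ indicator matrix of a product set.

*A hard sign matrix.* We claim that some $M\in\{\pm1\}^{d\times d}$ has the following property: every $V$ in the span of any $E$ rectangles satisfies $V_{\alpha\beta}M_{\alpha\beta}\le0$ in at least $d^2/4$ entries.

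There are at most $4^{dE}$ such spans. The positivity sets of a space of dimension at most $E$ have VC dimension at most $E$. By the Sauer–Shelah lemma, each span has at most $(d^2+1)^E\le4^{dE}$ positivity patterns. By Hoeffding's inequality, the pattern of a uniformly random $M$ differs from a fixed pattern in fewer than $d^2/4$ entries with probability at most $e^{-d^2/8}$. Since $16^{dE}e^{-d^2/8}<1$, the claim follows.

*The target model.* Draw a core item $i$ and row signs $\xi\in\{\pm1\}^d$ uniformly and independently. Give column $\beta$ the sign $\zeta_\beta=\mathrm{sign}\sum_\alpha M_{\alpha\beta}\xi_\alpha$. Rank the row and column items of sign $-1$ first, then $i$, and then all other items.

All signs have mean zero. By symmetry, $\mathbb E[\xi_\alpha\zeta_\beta]=\epsilon M_{\alpha\beta}$, where $\epsilon=\mathbb E|Z|/d$ and $Z=\sum_\alpha\xi_\alpha$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$, so $\epsilon\ge1/\sqrt{3d}$. The resulting $p\in X$ satisfies
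$$p_{i,(\alpha,\beta)}=\frac{1+\epsilon M_{\alpha\beta}}{4K}\qquad\text{for every core item }i.$$

*Sparse models.* A ranking can select only its best core item among the core items, and it does so on a rectangle of assortments. Under $u$, each core item has the same probability in every assortment.

Let $x$ be a mixture of $u$ and at most $T$ rankings. At least $K/2$ core items are the best core item in at most $2T/K$ of these rankings. For each such $i$, the matrix with entries $x_{i,(\alpha,\beta)}-1/(4K)$ lies in the span of $E$ rectangles, one of which is the all-ones matrix. By the choice of $M$, we have $|x_{i,(\alpha,\beta)}-p_{i,(\alpha,\beta)}|\ge\epsilon/(4K)$ on at least a quarter of the assortments. Therefore
$$D_1(x,p)\ge\frac K2\cdot\frac14\cdot\frac\epsilon{4K}=\frac\epsilon{32}\ge\frac1{800}\sqrt{\frac kT}.$$
Since $\sum_cw_c(x_c+p_c)=2$, Jensen's inequality gives $D_s\ge2(D_1/2)^s$. Pinsker's inequality gives $\sum_jw_j\mathrm{KL}(p_j,x_j)\ge D_1^2/2$. □
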